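# A Lai–Robbins theorem for risk-averse decision makers in bandits with bounded rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regret of upper confidence bound algorithms has a heavy tail, which makes them questionable for a risk-averse decision maker. This paper determines the best that such a decision maker can achieve, asymptotically, on each problem. We consider finitely many arms with bounded rewards and value the regret $R_n$ by its certainty equivalent $u^{-1}(\mathbb E[u(R_n)])$. The disutility $u$ is convex and log-concave, and $\log u$ is sublinear and regularly varying with index $a\in[0,1]$. We show that every consistent policy pays asymptotically at least $C_a\log u(n)$, where $C_a$ is the value of an explicit linear program. For $a>0$ and every weakly closed model, a policy that does not know the horizon attains this bound on every problem of the model. For $a=0$, which includes the classical risk-neutral case, the same holds under a boundary condition that cannot be dropped. For unstructured bandits, we give a variance-aware upper confidence bound policy whose constant can be brought within an additive term of $C_a$. This term stays bounded as the gaps shrink.

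*Key words:* multi-armed bandits, risk aversion, certainty equivalent, asymptotic optimality, variance estimates

## 1. Introduction and notations

We study stochastic bandit problems from the point of view of a decision maker who dislikes large losses. A clinical trial illustrates the concern. It is run only once, and a good average performance may not make up for a small chance of giving the inferior treatment to almost every patient.

A problem with $K\ge2$ arms is a vector $\nu=(\nu_1,\dots,\nu_K)$ of distributions. It belongs to a known set $\mathcal M$, the *model*. Each pull of arm $k$ yields an independent observation with law $\nu_k$, which carries a reward in $[0,1]$ with mean $\mu_k$. Put $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. If $T_k(n)$ counts the pulls of arm $k$ up to time $n$, the *(pseudo-)regret* is

$$R_n=\sum_{k=1}^K T_k(n)\Delta_k .$$

The classical theory concerns $\mathbb E[R_n]$. Lai and Robbins [11] considered policies whose expected regret is subpolynomial on every problem, and found the smallest possible coefficient of $\log n$. Burnetas and Katehakis [3] extended the result to larger families of distributions, and Graves and Lai [9] to models in which the arms carry information about each other. Later work attains the Graves–Lai bound in broad classes of models, under conditions such as a unique optimal arm, continuity of the optimal allocation, or regular likelihood ratios [4, 6, 17]. See [19] for recent work on unstructured models.

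Audibert, Munos and Szepesvári [2] showed what the expectation hides. The regret of their algorithm UCB-V has a second mode, linear in $n$, whose mass decays only polynomially. They concluded that such algorithms may not suit a risk-averse decision maker. They also conjectured that knowing the horizon reduces the risk. Salomon and Audibert [14] confirmed this for the probability that the regret exceeds a multiple of $\log n$.

Several papers have since measured the conflict between the mean and the tail. Fan and Glynn [7] and Panda and Agrawal [12] study the tails of policies that are optimal in expectation. Simchi-Levi, Zheng and Zhu [16] determine, up to constants in the exponent, the tail that is compatible with a given order of expected regret. Gupta, Sethi and Agrawal [10] obtain an exact tail exponent for a prescribed amount of exploration. A separate literature ranks the arms themselves by a risk criterion (e.g., [15]).

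These results leave open the decision problem raised in [2]: given an attitude toward risk, how often should each arm be explored, and what does this cost? We describe the attitude by a convex *disutility* $u$ and measure a policy by its *certainty equivalent*

$$\mathrm{CE}_n(\nu)=u^{-1}\big(\mathbb E_\nu[u(R_n)]\big).$$

We assume that $u$ is log-concave and subexponential, and that $\log u$ is regularly varying with index $a$. Examples are $u(x)=x^p$ with $p\ge1$, for which $a=0$, and $u(x)=xe^{x^a}$ with $0<a<1$. A policy is *consistent* if

$$\mathbb E_\nu[u(R_n)]=O\big(u(n)^\varepsilon\big)\quad\text{for all }\nu\in\mathcal M,\ \varepsilon>0. \tag{1}$$

For $u(x)=x$ this is the requirement of Lai and Robbins.

Our main contribution is the exact answer. Let $\mathcal O$ be the set of optimal arms of $\nu$. An *alternative* to $\nu$ is a problem $\nu'\in\mathcal M$ that agrees with $\nu$ on $\mathcal O$ and has a positive *stake* $D(\nu')=\mu^*(\nu')-\mu^*(\nu)$. Define

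$$C_a(\nu)=\inf\Big\{\sum_{k\notin\mathcal O}\eta_k\Delta_k\ :\ \eta_k>0,\ \ \sum_{k\notin\mathcal O}\eta_k\,\mathrm{KL}(\nu_k,\nu'_k)\ge D(\nu')^a\ \text{ for all alternatives }\nu'\Big\}. \tag{2}$$

When $a>0$ and $\mathcal M$ is weakly closed, a single policy satisfies

$$\lim_{n\to\infty}\frac{\mathrm{CE}_n(\nu)}{\log u(n)}=C_a(\nu)\quad\text{for every }\nu\in\mathcal M, \tag{3}$$

and no consistent policy does better on any problem (Theorems 2 and 3). No densities, no continuity of the program (2) and no uniqueness of the optimal arm are needed. The policy does not use the horizon, while the lower bound allows it. So, for a fixed disutility, knowing the horizon is worth nothing to first order.

For $a=0$, (2) is the Graves–Lai program. In this case (3) holds under an additional boundary condition, and Proposition 1 gives a closed model in which no consistent policy achieves it. For $a>0$, the evidence required against an alternative grows with its stake, and this difficulty disappears.

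The upper bound is the harder half. A risk-neutral analysis can discard events of probability $O(1/n)$, but here $u$ may give them superpolynomial weight. Errors of every size and at every time must be controlled, with no loss in the exponent. We achieve this by splitting exploration into independent experiments whose contributions to the expected disutility multiply.

Our second contribution concerns the unstructured model of [2] and the role of the reward variances $\sigma_k^2$. With $c_a=a^a(2-a)^{2-a}/2$, Theorem 5 gives

$$\Big|\,C_a(\nu)-c_a\sum_{k\notin\mathcal O}\frac{\sigma_k^2}{\Delta_k^{1-a}}\,\Big|\le6\sum_{k\notin\mathcal O}\Delta_k^a. \tag{4}$$

Risk aversion thus weakens the dependence on small gaps. A modification of UCB-V that matches the confidence level to the stake achieves the variance term of (4), up to a factor arbitrarily close to one (Theorem 4).

Finally, Section 6 treats exponential utility with a known horizon and a vanishing coefficient of risk aversion.

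## 2. Notation

Unless another problem is indicated, means and gaps refer to $\nu$. We write $k^*=\min\mathcal O$, $Pf=\int f\,dP$, and $0^0=1$. For a set $\mathcal Q$ of distributions, $\mathrm{KL}(\mathcal Q,P)=\inf_{Q\in\mathcal Q}\mathrm{KL}(Q,P)$.

**Assumption A1.** Observations lie in a compact metric space $\mathcal Y$. The reward is a known continuous function $f_1:\mathcal Y\to[0,1]$ of the observation. The model $\mathcal M$ is closed, hence compact, for weak convergence.

This covers arbitrary rewards in $[0,1]$, any closed constraint on their means (linear or Lipschitz, for example), and side observations. It also covers finite episodic Markov decision processes, where an arm is a deterministic policy and an observation is a trajectory.

**Assumption A2.** The function $u$ is convex on $[0,\infty)$, with $u(0)=0$. It is positive and log-concave on $(0,\infty)$, and $\log u(x)=o(x)$. For some $a\in[0,1]$ and all $x\in(0,1]$, $\log u(tx)/\log u(t)\to x^a$ as $t\to\infty$.

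Both assumptions hold throughout, unless we say otherwise. Put

$$\varphi(x)=\log\frac{u(1+x)}{u(1)} .$$

This function is concave and strictly increasing, with $\varphi(0)=0$. It is therefore subadditive, and $\varphi(cx)\le c\varphi(x)$ for $c\ge1$. Convexity and log-concavity of $u$ give, respectively,

$$\varphi(x)\ge\log(1+x),\qquad u(y+z)\le u(y)e^{\varphi(z)}\quad(y\ge1,\ z\ge0). \tag{5}$$

In particular $\varphi-\log u$ is bounded on $[1,\infty)$. We may thus replace $\log u(n)$ by $\varphi(n)$, and $\mathbb E[u(Z)]$ is finite exactly when $\mathbb E[e^{\varphi(Z)}]$ is.

Let $\mathcal A^+(\nu)$ be the set of $\nu'\in\mathcal M$ that agree with $\nu$ on $\mathcal O$ and satisfy $\mu_k(\nu')\ge\mu^*$ for some $k\notin\mathcal O$. It consists of the alternatives and of boundary problems with $D(\nu')=0$. Define $C_a^+(\nu)$ by imposing the constraints of (2) on all of $\mathcal A^+(\nu)$. Then

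$$C_a^+=C_a\quad\text{whenever }a>0,$$

because the added constraints are void. For $a=0$, our boundary condition is $C_0^+(\nu)=C_0(\nu)$. Both constants are always finite, since Pinsker's inequality makes $\eta_k=1/(2\Delta_k^2)$ feasible.

Besides the inequalities of Hoeffding and Pinsker, we use three standard facts. First, KL is jointly lower semicontinuous for weak convergence [13]. Second, let $\mathcal Q$ be defined by finitely many constraints $\alpha\le Qf\le\beta$ with $f$ bounded. Then the empirical distribution $\hat P_s$ of $s$ independent draws from $P$ satisfies [5]

$$\mathbb P(\hat P_s\in\mathcal Q)\le e^{-s\,\mathrm{KL}(\mathcal Q,P)}. \tag{6}$$

Third, for any policy and any event $G$ determined by time $n$ [8],

$$\sum_k\mathbb E_\nu[T_k(n)]\,\mathrm{KL}(\nu_k,\nu'_k)\ge\mathbb P_\nu(G)\log\frac1{\mathbb P_{\nu'}(G)}-\log2. \tag{7}$$

The following lemma turns a pathwise bound into a bound on the certainty equivalent.

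**Lemma 1.** *Suppose that $R_n\le c\varphi(n)+Z$ for all $n$, where $c>0$, $Z\ge0$ and $\mathbb E_\nu[u(Z)]<\infty$. Then (1) holds at $\nu$, and $\limsup_n\mathrm{CE}_n(\nu)/\varphi(n)\le c$.*

**Proof.** We have $\mathbb E[u(R_n)]\le u(1)e^{\varphi(c\varphi(n))}\mathbb E[e^{\varphi(Z)}]$ and $\varphi(c\varphi(n))=o(\varphi(n))$. This gives (1).

Given $\varepsilon>0$, choose $z$ with $\mathbb E[e^{\varphi(Z)}\mathbb 1_{\{Z>z\}}]\le\varepsilon$. Once $y=c\varphi(n)\ge1$, (5) and convexity give

$$\mathbb E[u(R_n)]\le u(y+z)+\varepsilon u(y)\le u\big((1+\varepsilon)(y+z)\big).$$

Apply $u^{-1}$, divide by $\varphi(n)$, and let $n\to\infty$ and then $\varepsilon\to0$. □

## 3. The AUDIT algorithm

### 3.1. The algorithm

Extend $f_1$ to a sequence $f_1,f_2,\dots$ that is uniformly dense in the continuous functions from $\mathcal Y$ to $[0,1]$. For integers $\ell\ge1$ and $x\in[0,1]$, set

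$$\psi_\ell(x)=\sup\Big\{\frac{\varphi(tx)}{\varphi(t)}:\ \varphi(t)\ge\ell\Big\}. \tag{8}$$

In this section we use only the following properties:

$$\psi_\ell:[0,1]\to[0,1]\text{ is nondecreasing},\qquad \lim_{\ell\to\infty}\psi_\ell(x)=x^a\quad(0<x\le1). \tag{9}$$

An *audit* is an experiment that starts from scratch and returns one arm. It has two positive integer parameters, the size $\ell$ and the precision $q$. Put $r=q^{-2}$.

1. **Estimate.** Pull each arm $\lceil\ell/q\rceil$ times. For $m\le q$, let $y_{k,m}$ be the empirical mean of $f_m$ on arm $k$, rounded to a nearest multiple of $r$. Set
$$\mathcal Q_k=\{Q:\ |Qf_m-y_{k,m}|\le3r\text{ for all }m\le q\},\qquad\hat\Delta_k=\max_iy_{i,1}-y_{k,1}.$$
The candidate $j$ is the least index with $\hat\Delta_j\le3r$.

2. **Verify.** Minimize $\sum_k\eta_k\hat\Delta_k$ over $\eta\in[1/q,q]^K$, subject to
$$\sum_k\eta_k\mathrm{KL}(\mathcal Q_k,\nu'_k)\ge\psi_\ell\big(\Delta_j(\nu')\big)+\frac1q\quad\text{for all }\nu'\in\mathcal M\text{ with }\Delta_j(\nu')\ge\frac2{\sqrt q}. \tag{10}$$
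If this is feasible, pull each arm $k$ another $\lceil\eta_k\ell\rceil$ times. If the empirical distribution of the new observations lies in $\mathcal Q_k$ for every $k$, return $j$.

3. **Fall back.** If no arm has been returned, pull each arm another $q\ell$ times. Return an arm with the largest mean reward over these pulls.

The feasible set in step 2 is compact, so a minimizer exists when it is nonempty. Step 1 has finitely many outcomes, and we fix one minimizer for each. An audit uses at most $3Kq\ell$ pulls.

The policy keeps a *credit* for each arm, initially zero. Its $i$-th audit has size $i$ and precision $q_i=\lceil(i/\varphi(i))^{1/7}\rceil$.

> **AUDIT policy.** At a time $t$ when no audit is in progress, pull an arm whose credit is at least $\varphi(t)$. If there is none, start the next audit. When audit $i$ ends, add $i$ to the credit of the arm it returns.

Estimating and then verifying is a classical pattern in this area [9, 6], and testing with weak neighborhoods goes back at least to Zeitouni and Gutman [18]. The features aimed at risk are the stake-dependent constraint (10) and the credits. Awarding credit $i$ to an arm with gap $\Delta$ multiplies the resulting disutility by at most about $e^{i\psi_i(\Delta)}$. Constraint (10) makes the probability of that award smaller than the reciprocal of this factor.

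### 3.2. Bounds for a single audit

**Theorem 1.** *Assume (9). Let $J$ be the arm returned by an audit with parameters $\ell,q$, run on $\nu\in\mathcal M$.*

*(i) If $\Delta_j\ge2/\sqrt q$, then $\mathbb P(J=j)\le2\exp\big(-\ell\psi_\ell(\Delta_j)-\ell/q\big)$.*

*(ii) For each $\varepsilon>0$ there is $n_0=n_0(\nu,\varepsilon)$ with the following property. If $\ell,q\ge n_0$, then with probability at least $1-4Kq\,e^{-2\ell/q^5}$ the audit returns $k^*$ and incurs regret at most $(C_a^+(\nu)+\varepsilon)\ell$.*

**Proof.** See Section A.1.

## 4. The certainty equivalent of the regret

### 4.1. Upper bounds

**Theorem 2.** *Run AUDIT on $\nu\in\mathcal M$. For every $c>C_a^+(\nu)$ there is a random variable $Z\ge0$ with $\mathbb E[u(Z)]<\infty$ such that, almost surely,*

$$R_n\le c\,\varphi(n)+Z\quad\text{for all }n. \tag{11}$$

*Hence AUDIT is consistent, and $\limsup_n\mathrm{CE}_n(\nu)/\log u(n)\le C_a^+(\nu)$.*

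By Markov's inequality, the probability that the regret ever exceeds $c\varphi(n)+z$ is therefore $O(1/u(z))$.

**Proof.** Reserve a separate supply of observations for each audit. The audits are then independent, and each is defined whether or not it is reached. Let $J_i$ be the arm returned by audit $i$.

Fix $\varepsilon\in(0,1)$ such that $c_1=C_a^+(\nu)+\varepsilon$ satisfies $(1+\varepsilon)c_1\le c$. Since $q_i\to\infty$, there is $i_0$ such that for all $i\ge i_0$ we have $i,q_i\ge n_0(\nu,\varepsilon)$, and every positive gap is at least $2/\sqrt{q_i}$. Call audit $i$ *regular* if $i\ge i_0$, $J_i=k^*$, and its regret is at most $c_1i$. Let $\mathcal I$ be the set of indices of the other audits.

*Regret during audits.* Let $N$ be the last audit started by time $n$. When it started, the credit of $k^*$ was below $\varphi(n)$. So the sizes of the earlier regular audits add up to at most $\varphi(n)$. With $S=\sum_{i\in\mathcal I}i$, this gives $N(N-1)/2\le\varphi(n)+S$. Hence

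$$N\le1+\sqrt{2(\varphi(n)+S)}\le1+\frac1{2\varepsilon}+\varepsilon(\varphi(n)+S).$$

The regret during audits is at most $c_1(\varphi(n)+N)+3K\sum_{i\in\mathcal I}q_ii$.

*Regret between audits.* For $j\notin\mathcal O$, let $W_j=\sum_{i:J_i=j}i$ be all the credit that arm $j$ ever receives, and put $\tau_j=\varphi^{-1}(W_j)$. Between audits, arm $j$ is pulled only at times $t\le\tau_j$. Therefore (11) holds with

$$Z=c_1\Big(1+\frac1{2\varepsilon}\Big)+\kappa\sum_{i\in\mathcal I}q_ii+\sum_{j\notin\mathcal O}\Delta_j\tau_j,\qquad\kappa=3K+c_1 .$$

*The moment of $Z$.* We have $i/q_i^5\sim q_i^2\varphi(i)$ and $q_i\to\infty$. Together with (5), this gives, for all large $i$,

$$6Kq_i\exp\big(\kappa q_i\varphi(i)-i/q_i^5\big)\le e^{-2\varphi(i)}\le i^{-2}. \tag{12}$$

By Theorem 1(ii) and the Borel–Cantelli lemma, $\mathcal I$ is almost surely finite. So is each $W_j$.

If $J_i=j$, then $\varphi(\tau_j)=W_j\ge i$. Hence, when $W_j>0$, definition (8) gives

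$$\varphi(\Delta_j\tau_j)=\sum_{i:J_i=j}i\,\frac{\varphi(\Delta_j\tau_j)}{\varphi(\tau_j)}\le\sum_{i:J_i=j}i\,\psi_i(\Delta_j).$$

By subadditivity, $\varphi(Z)$ is at most a constant plus $\sum_i\xi_i$, where

$$\xi_i=\mathbb 1_{\{i\in\mathcal I\}}\big(\kappa q_i\varphi(i)+i\,\psi_i(\Delta_{J_i})\big).$$

The $\xi_i$ are independent and nonnegative, and each is bounded. Since $\psi_i(0)=0$, Theorem 1 gives, for $i\ge i_0$,

$$\begin{aligned}\mathbb E[e^{\xi_i}]&\le1+e^{\kappa q_i\varphi(i)}\Big(\mathbb P(i\in\mathcal I)+\sum_{j\notin\mathcal O}\mathbb P(J_i=j)\,e^{i\psi_i(\Delta_j)}\Big)\\&\le1+e^{\kappa q_i\varphi(i)}\big(4Kq_ie^{-2i/q_i^5}+2Ke^{-i/q_i}\big).\end{aligned}$$

By (12), this is at most $1+i^{-2}$ for large $i$. Thus $\prod_i\mathbb E[e^{\xi_i}]<\infty$, and $\mathbb E[e^{\varphi(Z)}]<\infty$. The last assertion follows from Lemma 1. □

### 4.2. Lower limits

In this subsection a policy may depend on the horizon $n$. The next proof is the change of measure of [11, 9], in the form given in [8]. The only difference is that we keep track of the size of the loss under the alternative.

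**Theorem 3.** *Every consistent policy satisfies, for all $\nu\in\mathcal M$,*

$$\liminf_{n\to\infty}\frac{\mathrm{CE}_n(\nu)}{\log u(n)}\ge\liminf_{n\to\infty}\frac{\mathbb E_\nu[R_n]}{\log u(n)}\ge C_a(\nu).$$

**Proof.** The first inequality is Jensen's. For the second, we may assume that the lower limit is finite and that some arm is suboptimal. Pass to a subsequence that realizes the lower limit and along which $\mathbb E_\nu[T_k(n)]/\varphi(n)$ converges to some $\eta_k$, for each $k\notin\mathcal O$.

Fix $\theta\in(0,1)$ and let $G=\{\sum_{k\in\mathcal O}T_k(n)\ge\theta n\}$. Under $\nu$, the regret outside $G$ is at least $xn$, where $x=(1-\theta)\min_{k\notin\mathcal O}\Delta_k$. Since $\log u(xn)\sim x^a\varphi(n)$, Markov's inequality and (1) give $\mathbb P_\nu(G)\to1$.

Let $\nu'$ be an alternative with stake $D$. Under $\nu'$, every arm of $\mathcal O$ has gap $D$, so the regret on $G$ is at least $\theta Dn$. Hence

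$$\mathbb P_{\nu'}(G)\le\frac{\mathbb E_{\nu'}[u(R_n)]}{u(\theta Dn)}\le\exp\Big(-\big((\theta D)^a-o(1)\big)\varphi(n)\Big). \tag{13}$$

If all the divergences $\mathrm{KL}(\nu_k,\nu'_k)$ are finite, insert this in (7), and let $n\to\infty$ and then $\theta\to1$. We obtain $\sum_{k\notin\mathcal O}\eta_k\mathrm{KL}(\nu_k,\nu'_k)\ge D^a$. If some divergence is infinite, every positive vector meets the constraint for $\nu'$. Thus $(\eta_k+\varepsilon)_k$ is feasible in (2) for every $\varepsilon>0$, and $\sum_k\eta_k\Delta_k\ge C_a(\nu)$. □

**Corollary 1.** *If $a>0$, AUDIT satisfies (3), and no consistent policy has a smaller constant on any problem. If $a=0$, the same holds at every $\nu$ with $C_0^+(\nu)=C_0(\nu)$.*

The condition for $a=0$ cannot simply be removed, even when $u(x)=x$.

**Proposition 1.** *Let $a=0$. There is a closed model of two-armed Bernoulli problems in which every consistent policy has $\limsup_n\mathbb E_\nu[R_n]/\log u(n)\ge1/2$ at some $\nu$ with $C_0(\nu)=0$.*

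**Proof.** Enumerate the rationals of $I=[0.5,0.6]$ as $x_1,x_2,\dots$. Take the problems with means $(x,0.1)$ and $(x,x)$ for $x\in I$, and $(x_m,x_m+1/(10m))$ for $m\ge1$. This model is closed.

Let $\nu^x$ have means $(x,0.1)$. If $x$ is irrational, $\nu^x$ has no alternative, so $C_0(\nu^x)=0$. If $x$ is rational, then $C_0(\nu^x)\ge0.4/\mathrm{kl}(0.1,0.7)>1/2$, where kl is the Bernoulli divergence.

For fixed $n$, $\mathbb E_{\nu^x}[R_n]$ is a polynomial in $x$. Hence the set

$$\bigcup_{n\ge N}\big\{x\in I:\ \mathbb E_{\nu^x}[R_n]>\varphi(n)/2\big\}$$

is open in $I$. By Theorem 3 it contains every rational of $I$. By Baire's theorem, the intersection of these sets over $N$ contains an irrational point. □

Nor can the condition $\log u(x)=o(x)$ be removed. This is a form of the known conflict between small regret and light tails [16].

**Proposition 2.** *Let $u$ be convex and strictly increasing, with $\log u(x)/x\to\lambda\in(0,\infty)$. Let $\nu'$ be an alternative to $\nu$ with all $\mathrm{KL}(\nu_k,\nu'_k)$ finite. Then no policy has $\mathrm{CE}_n=o(n)$ on both problems.*

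**Proof.** If $\mathrm{CE}_n(\nu)=o(n)$, then $\mathbb E_\nu[R_n]=o(n)$. With $G$ as above, $\mathbb P_\nu(G)\to1$ and the left side of (7) is $o(n)$. Hence $\mathbb P_{\nu'}(G)\ge e^{-o(n)}$. It follows that $\log\mathbb E_{\nu'}[u(R_n)]\ge\lambda\theta D(\nu')n-o(n)$, so $\mathrm{CE}_n(\nu')$ grows linearly. □

## 5. Risk bounds using variance estimates

In this section the observation is the reward, and $\mathcal M$ consists of all $K$-tuples of distributions on $[0,1]$. AUDIT solves a semi-infinite program and is not meant to be practical. For this model a simple index policy comes close to it.

### 5.1. Risk bounds for UCB-V(u)

Let $\overline X_{k,s}$ and $V_{k,s}$ be the mean and the variance of the empirical distribution of the first $s$ rewards of arm $k$. The empirical Bernstein inequality [2, Theorem 1] states that, for $x>0$, with probability at least $1-3e^{-x}$,

$$|\overline X_{k,s}-\mu_k|\le\sqrt{2V_{k,s}x/s}+3x/s .$$

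For $E\ge0$, define

$$U_{k,s}(E)=\overline X_{k,s}+\sqrt{\frac{2V_{k,s}\,(E+2\log(s+1))}{s}}+\frac{3\,(E+2\log(s+1))}{s}.$$

A union bound gives

$$\mathbb P\big(U_{k,s}(E)<\mu_k\text{ for some }s\ge1\big)\le2e^{-E}. \tag{14}$$

Fix $\zeta>1$. Put $B_{k,0,t}=+\infty$ and, for $s\ge1$,

$$B_{k,s,t}=\max_{0\le x\le1}\big\{U_{k,s}\big(\zeta\varphi(tx)\big)-x\big\}. \tag{15}$$

> **UCB-V(u) policy.** In round $t$, pull an arm with the largest index $B_{k,T_k(t-1),t}$.

Neglecting an arm that is better by $x$ costs up to $tx$ by time $t$. The index therefore tests this possibility at level about $u(tx)^{-\zeta}$. The function maximized in (15) is concave in $x$, so the index is easy to compute.

For $u(x)=xe^{x^a}$, maximizing the leading term $\sqrt{2V_{k,s}\zeta(tx)^a/s}-x$ over $x\ge0$ gives the bonus $(c_a\zeta V_{k,s}t^a/s)^{1/(2-a)}$. So risk aversion changes the power of $s$ in the bonus, as well as its size.

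**Theorem 4.** *For UCB-V(u), the bound (11) holds, with $\mathbb E[u(Z)]<\infty$, for every*

$$c>\zeta\sum_{k\notin\mathcal O}\Big(\frac{c_a\sigma_k^2}{\Delta_k^{1-a}}+6\Delta_k^a\Big).$$

*Hence the policy is consistent, and $\limsup_n\mathrm{CE}_n(\nu)/\log u(n)$ is at most the right-hand side.*

We need to bound the number of sample sizes at which an index is too high. For $w>0$ and real $t\ge0$, let

$$N_k(t,w)=\#\{s\ge0:\ B_{k,s,t}\ge\mu_k+w\}.$$

**Lemma 2.** *For $w,\varepsilon>0$, there is a random variable $Z'\ge0$ with an exponentially decaying tail such that, for all $t\ge0$,*

$$N_k(t,w)\le\zeta\big(c_a\sigma_k^2w^{a-2}+6w^{a-1}+\varepsilon\big)\varphi(t)+Z'.$$

**Proof.** See Section A.2.

**Proof (of Theorem 4).** Label the arms so that $\mu_1\ge\dots\ge\mu_K$. We may assume that the means are not all equal. Let $\gamma$ be the smallest positive difference between two means. Take $\delta>0$ with $(1-2\delta)\zeta>1$.

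Let $Z_k$ be the least $z\ge0$ such that $U_{k,s}(\zeta\varphi(z))\ge\mu_k$ for all $s\ge1$. These variables are independent. By (14), $\mathbb P(\varphi(Z_k)>y)\le2e^{-\zeta y}$. Moreover,

$$B_{k,s,t}\ge\mu_k-Z_k/t\quad\text{for all }s\ge0,\ t\ge1. \tag{16}$$

To see this, take $x=Z_k/t$ in (15) if $Z_k\le t$, and $x=0$ otherwise.

Classify each pull of a suboptimal arm $k$, at a time $t\le n$, by the value $B$ of its index. Note that indices are nondecreasing in $t$.

*First kind: $B\ge\mu^*-\delta\gamma$.* There are at most $N_k(n,\Delta_k-\delta\gamma)$ such pulls. Choose $\delta$ small enough. By Lemma 2, the total regret of these pulls is then at most $c\varphi(n)$ plus a variable with an exponential tail.

*Second kind: $\mu_k+\delta\gamma\le B<\mu^*-\delta\gamma$.* Applying (16) to arm 1 shows that $t\le Z_1/(\delta\gamma)$. So there are at most $N_k(Z_1/(\delta\gamma),\delta\gamma)$ such pulls. By Lemma 2 and $\varphi(x)=o(x)$, their total regret is at most $\delta Z_1$ plus a variable with an exponential tail.

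*Third kind: $B<\mu_k+\delta\gamma$.* Suppose that $i<k$ and $\mu_i>\mu_{i+1}$. Applying (16) to arm $i$ gives

$$(1-\delta)(\mu_i-\mu_{i+1})\,t\le Z_i .$$

The total regret of these pulls is therefore

$$\sum_{i<K}(\mu_i-\mu_{i+1})\,\#\{\text{pulls of the third kind of arms }k>i\}\le\frac1{1-\delta}\sum_iZ_i .$$

Altogether, (11) holds with $Z=(1-2\delta)^{-1}\sum_iZ_i+Z''$, where $Z''$ has an exponential tail. Consequently

$$\varphi(Z)\le(1-2\delta)^{-1}\sum_i\varphi(Z_i)+\varphi(Z'').$$

By independence, the exponential of the first term has a finite $p$-th moment for $1<p<(1-2\delta)\zeta$. The exponential of the second has all moments, because $\varphi(x)=o(x)$. Hölder's inequality gives $\mathbb E[e^{\varphi(Z)}]<\infty$, and Lemma 1 finishes the proof. □

### 5.2. The optimal constant

Let $\mathcal K(\nu_k,y)$ be the infimum of $\mathrm{KL}(\nu_k,P)$ over distributions $P$ on $[0,1]$ with mean at least $y$. We set $\inf\emptyset=+\infty$.

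**Theorem 5.** *In the unstructured model, for every $a\in[0,1]$ and every $\nu$,*

$$C_a^+(\nu)=C_a(\nu)=\sum_{k\notin\mathcal O}\Delta_k\,\sup_{x>0}\frac{x^a}{\mathcal K(\nu_k,\mu^*+x)}. \tag{17}$$

*Furthermore,*

$$\sum_{k\notin\mathcal O}\Big(\frac{c_a\sigma_k^2}{\Delta_k^{1-a}}-4\Delta_k^a\Big)\le C_a(\nu)\le\sum_{k\notin\mathcal O}\Big(\frac{c_a\sigma_k^2}{\Delta_k^{1-a}}+6\Delta_k^a\Big). \tag{18}$$

**Proof.** See Section A.3.

For $a=0$, the supremum in (17) is approached as $x\to0$: the decision maker guards against an arm that is barely better. For $a>0$ and small gaps, the relevant stake is about $a\Delta_k/(2-a)$. The lower bound in (18) shows that the coefficient $c_a$ in Theorem 4 cannot be improved.

## 6. Exponential utility

Proposition 2 rules out a fixed exponential utility in most models. With a known horizon, however, the coefficient of risk aversion may depend on $n$. In this section only Assumption A1 is needed, and

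$$\mathrm{CE}_n(\nu)=\lambda_n^{-1}\log\mathbb E_\nu\big[e^{\lambda_nR_n}\big].$$

**Theorem 6.** *Suppose that $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. Every policy with $\mathrm{CE}_n=o(n)$ on each problem of $\mathcal M$ satisfies*

$$\liminf_{n\to\infty}\frac{\mathrm{CE}_n(\nu)}{n\lambda_n}\ge C_1(\nu)\quad\text{for all }\nu\in\mathcal M.$$

*For a suitable policy that knows the horizon, this ratio converges to $C_1(\nu)$ for every $\nu\in\mathcal M$.*

**Proof.** For the lower bound, repeat the proof of Theorem 3 with $n\lambda_n$ in place of $\varphi(n)$. We have $\mathbb P_\nu(G)\to1$ because $\mathbb E_\nu[R_n]=o(n)$. Markov's inequality replaces (13) by $\mathbb P_{\nu'}(G)\le\exp(-n\lambda_n(\theta D-o(1)))$.

For the upper bound, put $\ell=\lceil n\lambda_n\rceil$. Let $q\to\infty$ so slowly that $q^6\lambda_n\to0$ and $q^6\log n=o(\ell)$. Run one audit with $\psi_\ell(x)=x$, which satisfies (9) with $a=1$. Then pull the returned arm until time $n$. By Theorem 1, for any $\varepsilon>0$ and all large $n$,

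$$\mathbb E[e^{\lambda_nR_n}]\le e^{\lambda_n(C_1(\nu)+\varepsilon)\ell}+e^{3Kq\ell\lambda_n}\big(4Kq\,e^{-2\ell/q^5}+2Ke^{-\ell/q}\big).$$

Both $q\ell\lambda_n$ and $\log n$ are $o(\ell/q^5)$. So the second term is eventually at most $1/n\le\lambda_n$. Hence $\mathrm{CE}_n(\nu)\le(C_1(\nu)+\varepsilon)\ell+1$. □

In the unstructured model with small gaps, (18) makes the optimal cost about $\frac12n\lambda_n\sum_{k\notin\mathcal O}\sigma_k^2$, whatever the gaps are. It corresponds to about $n\lambda_n\sigma_k^2/(2\Delta_k)$ pulls of arm $k$. This is a variance-weighted form of the inverse-gap allocation of Abe and Long [1].

## 7. Open problem

Our results hold for each fixed problem as $n\to\infty$. The constant $n_0$ in Theorem 1 comes from a compactness argument, so we obtain no rate of convergence in (3). For the unstructured model, is there a policy that satisfies (3) and also keeps $\sup_\nu\mathrm{CE}_n(\nu)$ within a constant factor of the smallest possible value? We conjecture that an index of the form (15), built on a Kullback–Leibler confidence bound, can do both.

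## A. Proofs of the results

### A.1. Proof of Theorem 1

*(i)* Condition on step 1, and suppose that the candidate is $j$ and the program is feasible. Constraint (10) applies to $\nu'=\nu$. By (6) and the independence of the arms, the verification succeeds with probability at most

$$\exp\Big(-\ell\sum_k\eta_k\mathrm{KL}(\mathcal Q_k,\nu_k)\Big)\le e^{-\ell\psi_\ell(\Delta_j)-\ell/q}.$$

Step 3 returns $j$ only if its sample mean is at least that of $k^*$. By Hoeffding's inequality, this has probability at most $e^{-q\ell\Delta_j^2/2}\le e^{-2\ell}$. Since $\psi_\ell(\Delta_j)+1/q\le2$, adding the two bounds proves (i).

*(ii)* Choose positive numbers $(\eta_k^\circ)_{k\notin\mathcal O}$ such that $\sum_{k\notin\mathcal O}\eta^\circ_k\Delta_k\le C_a^+(\nu)+\varepsilon/2$ and

$$\sum_{k\notin\mathcal O}\eta_k^\circ\,\mathrm{KL}(\nu_k,\nu'_k)>D(\nu')^a\quad\text{for all }\nu'\in\mathcal A^+(\nu). \tag{19}$$

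The left side is always positive on $\mathcal A^+(\nu)$, so it suffices to scale up a nearly optimal vector slightly. Complete the vector by $\eta_k^\circ=q$ for $k\in\mathcal O$. For large $q$, it lies in $[1/q,q]^K$.

**Claim.** *If $\ell$ and $q$ are large enough, then $\eta^\circ$ satisfies (10), with $j=k^*$, whenever $\nu_k\in\mathcal Q_k$ for all $k$.*

Suppose not. Then there is a sequence along which $\ell,q\to\infty$, with problems $\tilde\nu\in\mathcal M$, sets $\mathcal Q_k\ni\nu_k$ and distributions $Q_k\in\mathcal Q_k$, such that $\Delta_{k^*}(\tilde\nu)\ge2/\sqrt q$ and

$$\sum_k\eta_k^\circ\,\mathrm{KL}(Q_k,\tilde\nu_k)<\psi_\ell\big(\Delta_{k^*}(\tilde\nu)\big)+\frac1q\le2. \tag{20}$$

We have $|Q_kf_m-\nu_kf_m|\le6r$ for $m\le q$, so $Q_k\to\nu_k$ weakly. By compactness, we may assume that $\tilde\nu\to\nu'\in\mathcal M$, and that one arm $i$ is optimal in every $\tilde\nu$. Note that $i\ne k^*$.

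Suppose that $i\in\mathcal O$. The mean rewards of $Q_i$ and $Q_{k^*}$ then differ by at most $12r$, while those of $\tilde\nu_i$ and $\tilde\nu_{k^*}$ differ by at least $2/\sqrt q$. By Pinsker's inequality, these two arms eventually contribute at least $q(2/\sqrt q-12r)^2$ to the left side of (20). This tends to 4, which is impossible. Hence $i\notin\mathcal O$.

For $k\in\mathcal O$, (20) gives $\mathrm{KL}(Q_k,\tilde\nu_k)\le2/q$, so $\nu'_k=\nu_k$ by lower semicontinuity. Arm $i$ is optimal in $\nu'$, so $\mu_i(\nu')\ge\mu^*$. Thus $\nu'\in\mathcal A^+(\nu)$, and $\Delta_{k^*}(\tilde\nu)\to D(\nu')$.

By (9), the upper limit of $\psi_\ell(\Delta_{k^*}(\tilde\nu))$ is at most 1, and at most $x^a$ for every $x\in(D(\nu'),1]$. It is therefore at most $D(\nu')^a$. Passing to the limit in (20), again by lower semicontinuity, contradicts (19). This proves the claim.

Now consider the event that all empirical means of $f_1,\dots,f_q$ from steps 1 and 2 are within $r$ of their expectations. There are at most $2Kq$ of them. Each uses at least $\ell/q$ observations, whose number is fixed before they are drawn. By Hoeffding's inequality, the event fails with probability at most $4Kq\,e^{-2\ell/q^5}$.

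On this event, $|y_{k,m}-\nu_kf_m|\le3r/2$. Hence $\nu_k\in\mathcal Q_k$ and $|\hat\Delta_k-\Delta_k|\le3r$. Once $6r$ is smaller than every positive gap, the candidate is $k^*$. The program is feasible by the claim. The empirical means of step 2 are within $5r/2$ of the $y_{k,m}$, so the verification succeeds.

Finally, the minimizer $\eta$ satisfies

$$\sum_k\eta_k\Delta_k\le\sum_k\eta^\circ_k\hat\Delta_k+3Kqr\le\sum_k\eta_k^\circ\Delta_k+\frac{6K}q .$$

Including step 1 and the rounding of sample sizes, the regret is at most $(C_a^+(\nu)+\varepsilon/2+7K/q)\ell+2K$. For large $\ell$ and $q$, this is at most $(C_a^+(\nu)+\varepsilon)\ell$. □

### A.2. Proof of Lemma 2

Fix $\delta\in(0,w/2)$ and put $w'=w-2\delta$. Let $S$ be the last $s\ge1$ at which one of the inequalities

$$\overline X_{k,s}\le\mu_k+\delta,\qquad V_{k,s}\le\sigma_k^2+\delta,\qquad\sqrt{\frac{\log(s+1)}s}+\frac{6\log(s+1)}s\le\delta$$

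fails, with $S=0$ if there is none. The variance $V_{k,s}$ is at most the average squared deviation of the rewards from $\mu_k$. So Hoeffding's inequality and a union bound show that $S$ has an exponential tail.

Suppose that $s>S$ and $B_{k,s,t}\ge\mu_k+w$. Let $x$ attain the maximum in (15), and put $E=\zeta\varphi(tx)$. Using $V_{k,s}\le1/4$ for the logarithmic terms, we get

$$\sqrt{\frac{2(\sigma_k^2+\delta)E}s}+\frac{3E}s\ge w'+x .$$

An inequality $\sqrt{\alpha/s}+\beta/s\ge y>0$ implies $s\le\alpha/y^2+2\beta/y$. Hence $s\le\zeta\varphi(tx)g(x)$, where

$$g(x)=\frac{2(\sigma_k^2+\delta)}{(w'+x)^2}+\frac6{w'+x}.$$

It follows that $N_k(t,w)\le1+S+\zeta\max_{0\le x\le1}\varphi(tx)g(x)$.

If $a>0$, the monotone functions $x\mapsto\varphi(tx)/\varphi(t)$ converge to $x^a$ uniformly on $[0,1]$. If $a=0$, they are bounded by 1. In both cases,

$$\max_{0\le x\le1}\varphi(tx)g(x)\le\Big(\sup_{x\ge0}x^ag(x)+o(1)\Big)\varphi(t).$$

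For any $y>0$,

$$\sup_{x\ge0}\frac{2x^a}{(y+x)^2}=c_a\,y^{a-2},\qquad\sup_{x\ge0}\frac{x^a}{y+x}\le y^{a-1}, \tag{21}$$

and the first supremum is attained at $x=ay/(2-a)$. Apply this with $y=w'$ and take $\delta$ small. The bound then holds for all large $t$. Adding a constant to $Z'$ covers the remaining $t$. □

### A.3. Proof of Theorem 5

Take an alternative, and reset all arms except one of its optimal arms to their laws under $\nu$. This keeps the stake and does not increase the left side of the constraint. So only alternatives that change a single arm matter in (2). For arm $k$, their constraints amount to

$$\eta_k\ge\sup_{x>0}\frac{x^a}{\mathcal K(\nu_k,\mu^*+x)} .$$

This gives the formula for $C_a$.

It remains to prove $C_0^+=C_0$. We must show that a feasible $\eta$ has $\eta_k\mathrm{KL}(\nu_k,P)\ge1$ whenever $k\notin\mathcal O$ and $P$ has mean $\mu^*$. If $\mu^*=1$, then $P$ is the point mass $\delta_1$, and the divergence is infinite. Otherwise $(1-\varepsilon)P+\varepsilon\delta_1$ has mean above $\mu^*$, and

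$$\mathrm{KL}\big(\nu_k,(1-\varepsilon)P+\varepsilon\delta_1\big)\le\mathrm{KL}(\nu_k,P)-\log(1-\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof of (17).

The upper bound in (18) follows from Theorems 3 and 4 by letting $\zeta\to1$. Here we use that every $a\in[0,1]$ occurs under Assumption A2. For $a=1$, take $u(x)=\int_0^x\exp\big(\int_0^y dv/\log(e+v)\big)\,dy$, whose derivative is increasing and log-concave.

For the lower bound, we treat each term of (17) separately. Since $c_a\le2$, there is nothing to prove if $\sigma_k^2\le2\Delta_k$. Otherwise, let $0<x\le\Delta_k$ and $\theta=(\Delta_k+x)/\sigma_k^2<1$. The distribution $dP(y)=(1+\theta(y-\mu_k))\,d\nu_k(y)$ has mean $\mu^*+x$. For $|v|\le\theta$, we have $-\log(1+v)\le-v+v^2/(2(1-\theta))$. Therefore

$$\mathcal K(\nu_k,\mu^*+x)\le\frac{\theta^2\sigma_k^2}{2(1-\theta)}\le\frac{(\Delta_k+x)^2}{2(\sigma_k^2-2\Delta_k)} .$$

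Take $x=a\Delta_k/(2-a)$, or let $x\to0$ if $a=0$. By (21), the $k$-th term of (17) is at least $c_a(\sigma_k^2-2\Delta_k)\Delta_k^{a-1}$. Since $c_a\le2$, this proves (18). □
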